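# The Cost in Numerical Stability of Per-Pixel Learning Rates: A 5/3 Law for the Explicit Heat Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Lao, Yezzi and Sundaramoorthi attribute the growth of rounding errors in training to step sizes beyond the CFL limit. They propose to regain stability, without losing speed, by adapting the learning rate locally in space and time. We determine what such adaptation can achieve on their first model, the explicit heat scheme, posed on a ring of $N=2^k$ pixels. Suppose that no error may be amplified by more than a factor $\mathcal A$ in the $\ell^1$ norm. With one learning rate per step, halving the distance to the steady state takes $N+N^2/\mathcal A^{1/2}$ steps, up to logarithms. We prove that with one rate per pixel and step it takes $N+N^2/\mathcal A^{5/3}$ steps, up to a factor $N^{o(1)}$. So local rates give no speed-up when errors must stay bounded, but they turn a given amplification into much more speed than Chebyshev schedules or over-relaxation do. The exponent $5/3$ is attained by positive rates that differ across pixels by at most one percent in each step. For such rates it is sharp in every $\ell^p$ norm. The lower bound extends to the non-linear Beltrami scheme near a constant image, for any rates that depend continuously on the past iterates.

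## 1 Introduction

An explicit scheme for a diffusion is stable when its step size obeys the Courant–Friedrichs–Lewy (CFL) condition, and it is then slow. Sun et al. (2024) use this picture to explain why last-bit perturbations change the outcome of training. They analyze the heat equation, the Beltrami equation and a linearized convolutional network, and they argue that instabilities are confined to regions of space and time. They conclude by proposing learning rates adapted to those regions, so as to be both stable and fast.

We ask how far this proposal can go. *If every pixel may have its own learning rate at every step, how much speed can be had for a given amplification of errors?*

A bound $\mathcal A$ on the amplification means that a single rounding error costs at most $\log_2\mathcal A$ bits. The table gives the answer for the heat scheme on $N$ pixels, in the $\ell^1$ norm and up to factors $N^{o(1)}$.

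| Learning rates | Steps needed | Amplification needed to finish in $N^{1+o(1)}$ steps |
|---|---|---|
| One per step | $N+N^2/\mathcal A^{1/2}$ | $N^{2}$ |
| Per pixel, within a constant factor of the CFL limit | at least $N+N^2/\mathcal A$ | at least $N$ |
| Per pixel, unrestricted | $N+N^2/\mathcal A^{5/3}$ | $N^{3/5}$ |

The first row is essentially classical, and the second is elementary. Our contributions concern the third. **1.** We prove that no schedule of real rates beats the exponent $5/3$ in $\ell^1$. In particular, bounded amplification allows only a bounded speed-up. **2.** We construct schedules that attain this exponent in all $\ell^p$ norms at once. Their rates are positive and almost constant in space. **3.** To do so, we show that such rates can approximate every smooth local linear operation that preserves affine functions, at the cost of a number of steps proportional to its width.

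The results are asymptotic and one-dimensional. The construction is for the linear scheme and has large constants, so we do not offer it as a practical optimizer.

## 2 Related Work

We know of no earlier work that determines the trade-off between speed and amplification for learning rates varying in both space and time.

**Rates that vary in time.** Chebyshev step sizes accelerate gradient descent on quadratics (Young, 1953). Lebedev and Finogenov (1971) found orderings that control their rounding errors, and Agarwal et al. (2021) bound all partial products of such schedules. Fast explicit diffusion factors box filters into unstable steps (Grewenig et al., 2010). Our Lemma 3.1 is a version of these ideas. Ketcheson et al. (2014) study the same kind of internal amplification for Runge–Kutta methods. Lower bounds for scalar schedules on general convex functions (Ma and Chen, 2026; Ye and Liu, 2026) concern speed alone.

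**Rates that vary in space.** Qu et al. (2022) and Kunstner et al. (2023) seek the best fixed diagonal preconditioner. Red-black over-relaxation (Young, 1954) varies the rates in space and time, and falls in the second row of the table. Without bounds on the partial products, every complex square matrix is a product of circulant and diagonal matrices (Huhtanen and Perämäki, 2015). Our Theorem 5.1 needs such bounds and also positivity. Its proof borrows spreading codes from communication engineering. The schedule in Section 5 emulates the classical three-term Chebyshev recurrence (Golub and Varga, 1961).

**Rounding errors in optimization.** Ahn et al. (2022) prove trade-offs between reproducibility and iteration count over classes of convex functions, for methods with scalar coefficients. Regis and Chewi (2026) examine how round-off seeds the oscillation at the edge of stability. We fix one loss and optimize over all diagonal schedules.

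## 3 Background: Local Learning Rates and Error Amplification

### 3.1 Schedules for the Heat Scheme

On the ring $\mathbb Z_N$ let $(Su)(i)=u(i+1)$, $\nabla=S-1$ and $H=2-S-S^{-1}$. A *schedule* of length $n$ is a sequence of real diagonal matrices $T_1,\dots,T_n$. It defines the gradient descent
$$u^k=M_ku^{k-1},\qquad M_k=1-T_kH.$$
The CFL limit is the rate $1/2$. We call
$$\Phi_{l,k}=M_l\cdots M_{k+1}\qquad(0\le k\le l\le n)$$
a *segment*. It is a *prefix* if $k=0$ and a *suffix* if $l=n$. An error $e$ made after step $k$ has become $\Phi_{l,k}e$ after step $l$. The *amplification* in $\ell^p$ is $\max_{k\le l}\|\Phi_{l,k}\|_p$, the stability constant of Lax and Richtmyer (1956).

Let $\Pi$ replace a function by its mean. A schedule *solves the problem* in $\ell^p$ if $\|\Phi_{n,0}-\Pi\|_p\le 1/2$. It has *contrast at most* $\Gamma$ if its rates are non-negative and, in each step, the largest is at most $\Gamma$ times the smallest. A schedule of contrast $1$ is *global*.

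Vector norms are averaged over the ring. An operator norm without a subscript is the maximum over $1\le p\le\infty$, which is attained at $p=1$ or $p=\infty$. The letters $C$ and $c$ denote positive constants.

Every schedule that solves the problem has
$$n\ge cN.\tag{1}$$
Indeed, let $u$ be the indicator of an arc of $\lfloor N/8\rfloor$ pixels. If $1\le n\le N/100$, then $\Phi_{n,0}u=1$ on three quarters of the arc. Hence $\|(\Phi_{n,0}-\Pi)u\|_p\ge\frac78\cdot\frac34\|u\|_p$.

### 3.2 Global Learning Rates

Put $\mathsf C_t=(S^t+S^{-t})/2$. For $t$ a power of two, put
$$F_t=\prod_{2^j<t}\frac{1+\mathsf C_{2^j}}2,\qquad \hat F_t(\xi)=\frac{\sin^2(t\xi/2)}{t^2\sin^2(\xi/2)},\qquad t^2HF_t=2-2\mathsf C_t .$$
This is the tent filter, a product of two box filters of width $t$. Keeping one factor of the product, we get
$$\hat F_t(\xi)\le1-c(t/N)^2\qquad(2\le t\le N,\ \ 2\pi/N\le|\xi|\le\pi).\tag{2}$$

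**Lemma 3.1 (Stable Smoothers).** *Let $t\le w$ be powers of two, with $w\ge2$. Let $G$ be $F_t$ times a finite product of factors $\mathsf C_{t'}$ or $F_{t'}$, where each $t'\le w$ is a power of two. Then $G$ is the product of a global schedule with positive rates, using at most $t'$ steps for each factor of width $t'$. Its prefixes have norm at most $1$, its suffixes at most $C(w/t)^2\log w$, and its segments at most $2w^2$.*

**Proposition 3.2 (Global Rates).** *Let $N\ge2$ be a power of two, $\mathcal A\ge1$ and $1\le p\le\infty$. The shortest global schedule that solves the problem with amplification at most $\mathcal A$ in $\ell^p$ has length $N+N^2/\sqrt{\mathcal A}$, up to a factor $C\log N$.*

Both statements are proved in Appendix A.

## 4 The Speed Limit for Local Learning Rates

Our main result identifies the exponent for per-pixel rates.

**Theorem 4.1 (The 5/3 Law).** *Fix $\Gamma>1$ and $\epsilon>0$. Let $N$ be a sufficiently large power of two, and let $\mathcal A\ge1$.*

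*(a) Suppose that a schedule solves the problem in $\ell^p$ with amplification at most $\mathcal A$ in $\ell^p$. Suppose also that $p=1$, or that the contrast is at most $\Gamma$. Then*
$$n\ge c\,\big(N+N^2\mathcal A^{-5/3}\big),$$
*where $c$ depends only on $\Gamma$.*

*(b) There is a schedule with positive rates and contrast at most $\Gamma$, with amplification at most $\mathcal A$ in every $\ell^p$, such that $\|\Phi_{n,0}-\Pi\|\le1/N$ and*
$$n\le N^\epsilon\big(N+N^2\mathcal A^{-5/3}\big).$$

Part (b) is the subject of Section 5. Part (a) follows from a bound that also allows a fidelity or weight decay term (see Appendix B for the proof).

**Theorem 4.2 (Cost of Damping One Mode).** *Replace $H$ by $H+\lambda$ with $\lambda\ge0$. Consider a schedule with amplification at most $\mathcal A$ in $\ell^p$, where $p=1$ or the contrast is at most $\Gamma$. Let $f$ be a Fourier mode with eigenvalue $\nu>0$, and suppose that $\|\Phi_{n,0}f\|_p\le\frac12\|f\|_p$. If $N\ge C\mathcal A^{1/3}$, then*
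$$n+\mathcal A^{1/3}\ge\frac{c}{\nu\,\mathcal A^{5/3}},$$
*with constants depending only on $\Gamma$.*

To deduce Theorem 4.1(a), use (1) when $\mathcal A\ge N^{3/5}$. Otherwise apply Theorem 4.2 to the lowest non-constant mode, for which $\nu\le(2\pi/N)^2$, and use (1) to absorb the term $\mathcal A^{1/3}$.

**Where the exponent comes from.** No rate can exceed $\mathcal A$, and the later steps can multiply its effect by at most $\mathcal A$. This suggests a speed-up of $\mathcal A^2$. Call a step with rate close to $\mathcal A$ a *wall*. The steps between two walls at distance $t$ can only smooth at scale $t$, and each useful wall amplifies that scale by $\mathcal A/t^2$. The proof shows that the factors of three such walls multiply. So $(\mathcal A/t^2)^3\lesssim\mathcal A$, useful walls are about $\mathcal A^{1/3}$ steps apart or more, and the speed-up is at most $\mathcal A^{2-1/3}$.

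**Non-linear schemes and adaptive rules.** Consider the discrete Beltrami loss with a constant image $I$ and $\lambda>0$,
$$L(u)=\sum_i\frac\lambda2(u(i)-I)^2+\sum_i\sqrt{(\nabla u(i)/\Delta x)^2+\delta^2}.$$

**Corollary 4.3 (Beltrami Scheme).** *Run gradient descent on $L$ with per-pixel rates that are, at each step, arbitrary continuous functions of the iterates so far. Suppose that $n$ steps halve the $\ell^1$ distance to $I$ from every sufficiently close initial state. Suppose also that a sufficiently small error, added at any step to the run started at $I$, never grows by more than a factor $\mathcal A$ in $\ell^1$. If $N\ge C\mathcal A^{1/3}$, then*
$$n+\mathcal A^{1/3}\ge\frac{c}{\lambda\delta\Delta x^2\,\mathcal A^{5/3}}.$$

*Proof.* The gradient vanishes at $I$, and the Hessian there is $(H+\lambda\delta\Delta x^2)/(\delta\Delta x^2)$. By continuity of the rates, the iteration linearizes at $I$ to the schedule of rates used by the run started at $I$. Apply Theorem 4.2 to the constant mode. ∎

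For small $\lambda\delta\Delta x^2$, the strict global CFL limit of Sun et al. already gives $n$ of order $1/(\lambda\delta\Delta x^2)$. So, near a constant image, a continuous rule with bounded amplification improves on it by at most a constant factor.

## 5 A Schedule That Attains the Limit

We first show that local rates can emulate general linear instructions. We then write a short program from these instructions and from walls.

### 5.1 Emulating Linear Instructions

Fix a scale $s$. A function $g$ is *smooth of size $M$* if $|\nabla^kg|\le C_kMs^{-k}$ for all $k\ge0$. An *instruction* is a real matrix $B$ with three properties:

- $B(i,i')=0$ when the distance from $i$ to $i'$ exceeds $Cs$.
- $|\nabla_i^a\nabla_{i'}^bB(i,i')|\le C_{ab}s^{-1-a-b}$ for all $a,b\ge0$.
- Each row reproduces affine functions: $\sum_dB(i,i+d)=1$ and $\sum_dd\,B(i,i+d)=0$.

All constants here are independent of $s$ and $N$. In particular $\|B\|\le C$.

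**Theorem 5.1 (Emulation).** *Fix $\Gamma>1$, $\varepsilon>0$ and $K_0$. Let $s$ and $N\ge s^2$ be powers of two, with $s$ sufficiently large. For every instruction $B$ there is a schedule of length at most $Cs$, with positive rates and contrast at most $\Gamma$, whose product is within $s^{-K_0}$ of $B$. Its prefixes and suffixes have norm at most $s^\varepsilon$, and its segments at most $s^{2+\varepsilon}$.*

The schedule has only two non-global steps. The first writes $Hu$ onto a rapidly oscillating code. A smoother then makes shifted copies of it, and the second step reads these copies with prescribed weights (see Appendix C).

### 5.2 Encoding and Walls

Let $s$ be a large power of four with $N\ge2s^5$. Put
$$\omega=2\pi/\sqrt s,\qquad r=\omega^{-2}=s/4\pi^2,\qquad m=s^4 .$$
Divide the ring into cells of $s$ pixels, indexed by $J\in\mathbb Z_{N/s}$. We use the symbols $S,\nabla,H$ on this coarse ring too.

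Let $\kappa\ge0$ be even, smooth of size $1$ and supported in $|i|<s/8$, with $\sum\kappa=s$. Write $\kappa_x=\kappa(\cdot-xs)$. For a coarse function $X$, let $EX$ be its piecewise linear interpolant convolved with $\kappa/s$. Then
$$HEX=s^{-2}\sum_J(HX)_J\,\kappa_J.\tag{3}$$
A pair of coarse functions is stored in the single image
$$[X,V]=EX+\sum_JV_J\,\kappa_{J+1/2}.$$

Choose $\gamma>1$ with $(\gamma+1)/(\gamma-1)\le\Gamma$, and set
$$\varphi_\pm(y)=\pm\gamma\cos y-\frac{\gamma^2\cos2y}{4(2\gamma^2-1)},\qquad \chi_\pm(y)=\frac{2\gamma^2-1}{\gamma(\gamma\mp\cos y)} .$$
Expanding in $\cos y$ gives
$$-\chi_\pm\varphi_\pm''=1\pm2\gamma\cos y=1+\varphi_\pm-\varphi_\mp.\tag{4}$$
We evaluate these functions at $y=\omega i/s$ on pixels and at $y=\omega J$ on cells. The two walls are
$$W_\pm=1-rs^2\chi_\pm H .$$
Their rates are positive and of order $s^3$, and their contrast is at most $\Gamma$.

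**Theorem 5.2 (A Wave Step from a Wall).** *There are instructions $B_\pm$ and coarse functions $\psi_\pm=r\varphi_\mp+O(1)$ with the following properties. Before a wall $W_\pm$, define the velocity of $[X,V]$ by $rv=V+\psi_\pm HX$. The output of $B_\pm$ always has the form $[X^+,V^+]$, and we define $rv^+=V^++\psi_\mp HX^+$.*

*(a) With $\mu=1-H/4$, the map $B_\pm W_\pm$ acts on stored pairs by*
$$X^+=\mu(X+v-HX),\qquad v^+=\mu(v-HX).\tag{5}$$

*(b) For an arbitrary input $e$ and every $p$, the output of $B_\pm W_\pm$ satisfies*
$$\|X^+\|_p\le Cs\|e\|_p,\qquad v^+=v_1+\nabla v_2,\qquad\|v_1\|_p\le\frac Cs\|e\|_p,\qquad\|v_2\|_p\le Cs\|e\|_p.\tag{6}$$

The proof is in Appendix D.1. Recurrence (5) is a discrete wave equation, and it could be emulated without walls. The gain is the factor $1/s$ in (6). A velocity error that is not a gradient accumulates linearly in time, so this factor allows runs that are $s$ times longer. Identity (4) is what produces the factor with positive rates.

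### 5.3 The Program and Its Stability

A *run of length $n$* has three parts.

1. A *reset* instruction maps $[X,V]$ to $[X,0]$.
2. A *loading* instruction is applied $\lceil r\rceil$ times. It adds $(r/2-\psi_+)HX/\lceil r\rceil$ to $V$, so that afterwards $v=HX/2$.
3. There follow $n$ cycles $B_\pm W_\pm$, with alternating signs starting from $+$.

A *sweep* consists of runs of lengths $1,2,4,\dots,m/2$. The *program* applies $F_s$, then $\lceil C(N/sm)^2\log N\rceil$ sweeps, then a reset.

**Theorem 5.3 (Stability of the Program).** *The program has at most $CN^2s^{-6}\log N$ factors, and its product is within $N^{-2}$ of $\Pi$. Every product of consecutive factors has norm at most $Cs^3$.*

Each factor costs $O(s)$ steps. We thus obtain about $N^2/s^5$ steps at amplification about $s^3$, which is the exponent $5/3$. Appendices D.2 and D.3 prove Theorem 5.3 and complete the proof of Theorem 4.1(b).

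## 6 Conclusion

On the one-dimensional heat scheme, local learning rates cannot provide both bounded amplification and an unbounded speed-up in $\ell^1$. They do change the exchange rate between the two, from $\mathcal A^{1/2}$ to $\mathcal A^{5/3}$, and variations of one percent across pixels suffice. Finishing in $N^{1+o(1)}$ steps then costs $(\frac35+o(1))\log_2N$ bits per error, against $(2+o(1))\log_2N$ bits for a global schedule.

Three questions remain open. For unbounded contrast and $p>1$, we only know that the exponent lies between $5/3$ and $2$. We have not treated two-dimensional grids. Finally, we have no matching construction for the non-linear Beltrami scheme.

## Appendix A. Derivations for Global Learning Rates

### A.1 Stable Smoothers (Lemma 3.1)

For $\theta\in(0,\pi]$ and $t=2^j$, let
$$P_{t,\theta}=\frac{\mathsf C_t-\cos\theta}{1-\cos\theta}=1-\frac{t^2F_t}{4\sin^2(\theta/2)}H .$$
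Then $P_{1,\theta}$ is one step with a positive rate, and $P_{2t,\theta}=P_{t,\theta/2}P_{t,\pi-\theta/2}$. We apply the right factor first and expand recursively.

We have $\|P_{t,\theta}\|\le1$ for $\theta\ge\pi/2$, and $\|P_{t,\theta}\|\le\cot^2(\theta/2)$ for $\theta\le\pi/2$. Every proper prefix is a product of blocks of the first kind, so it has norm at most $1$. We claim two further bounds:

- Every segment of $P_{t,\theta}$ has norm at most $t^2/\sin^2(\theta/2)$.
- Every suffix equals $1-QH$ with $\|Q\|\le(1+j)t^2/(4\sin^2(\theta/2))$.

Both hold for $t=1$. For the induction put $a=\sin^2(\theta/4)$ and $b=\cos^2(\theta/4)$, so that $\sin^2(\theta/2)=4ab$. Segments inside one factor satisfy the claims by induction. A segment meeting both factors has norm at most $a^{-1}t^2/b$, as required. A suffix meeting both has
$$\|Q\|\le\frac{t^2}{4a}+\frac ba\cdot\frac{(1+j)t^2}{4b}\le\frac{(2+j)t^2}{4ab}.$$

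Now $\mathsf C_t=P_{t,\pi/2}$ and $F_{2t}=F_tP_{t,\pi}$. Expand $G$ into these blocks. Put the factor $F_t$ last, and order its blocks by decreasing width. All complete blocks have norm at most $1$, which gives the bounds for prefixes and segments.

A suffix starting before $F_t$ has norm at most $\|F_t(1-QH)\|\le1+4\|Q\|/t^2$. A suffix starting in a block $P_{t',\pi}$ of $F_t$ is followed by $F_{t'}$, so the same estimate gives $C\log w$. ∎

### A.2 The Global Exponent (Proposition 3.2)

For the upper bound, repeat $F_t$ with $t\asymp\min(N,\sqrt{\mathcal A})$ and use (2) and Lemma 3.1. For bounded $\mathcal A$ use $F_2$, which is one step of norm $1$.

For the lower bound, (1) lets us assume that $t=\lceil\sqrt{\mathcal A}\rceil\le N/2\pi$. Each rate $\tau_k$ is an entry of $M_k$, so $\tau_k\le\mathcal A$.

The symbol of a segment of at most $t$ steps is a trigonometric polynomial of degree at most $t$. It is bounded by $\mathcal A$ at the $N$ grid frequencies. By Bernstein's inequality it is bounded by $2\mathcal A$ on the real line, and hence by $C\mathcal A$ at $\xi=\mathrm i/\sqrt{\mathcal A}$. At that point it is at least
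$$\prod(1+\tau_k/\mathcal A)\ge\exp\Big(\sum\tau_k/2\mathcal A\Big).$$
So the rates in any $t$ consecutive steps sum to at most $C\mathcal A\log N$. Halving the lowest non-constant mode requires $\sum_k\tau_k\ge cN^2$. Since $n\ge cN\ge ct$, the bound follows. ∎

## Appendix B. Derivation of the Lower Bound (Theorem 4.2)

In this appendix $H$ stands for $H+\lambda$.

### B.1 The Steps Between Two Walls

**Lemma B.1.** *Let $j<l$, $t=l-j$ and $N>20t$. Let $I_a$ be the arc of radius $at$ about a given pixel. Suppose that the rates of steps $j$ and $l$ have absolute value at least $\tau\ge C_1t^2$ on $I_5$, where $C_1$ is an absolute constant. Then $Q=\sum_{j<k<l}\Phi_{l-1,k}T_k$ satisfies*
$$\|Qf\|_p\le Ct^2\Big(1+\frac{\mathcal At^4}{\tau^2}\Big)\|f\|_p$$
*for every $f$ supported in $I_1$.*

*Proof.* Put $\Psi=\Phi_{l-1,j}$. Telescoping gives $\Psi=1-QH$, and both $\Psi$ and $Q$ have bandwidth less than $t$.

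On each arc $I_a$ with $a\le5$, the Dirichlet inverse $G_a$ of $H$ is symmetric and non-negative. Comparison with a parabola bounds its row sums by $C_0t^2$. So $\|G_a\|\le C_0t^2$, and we take $C_1=2C_0$.

Let $u=G_3f$, extended by zero. The function $Qf$ is supported in $I_2$, and there it equals $u-\Psi u$.

Next solve $w=G_3T_j^{-1}(w-u)$ on $I_3$, and extend $w$ by zero. This equation is a contraction, and $\|w\|_p\le2C_0t^2\|u\|_p/\tau$. It says that $M_jw=u$ on $I_3$.

Hence $z=\Psi M_jw$ is supported in $I_4$ and equals $\Psi u$ on $I_2$. Also $M_lz=\Phi_{l,j-1}w$, so
$$\|z\|_p\le C_0t^2\|Hz\|_p\le\frac{C_0t^2}\tau\big(\|z\|_p+\mathcal A\|w\|_p\big).$$
Absorb the first term on the right, and use $\|Qf\|_p\le\|u\|_p+\|z\|_p$. ∎

### B.2 Reduction to a Sum Over Steps

Increase $\mathcal A$ by a bounded factor so that $\mathcal A=s^3$, where $s=8^b$ exceeds a large constant. Normalize $|f|\equiv1$, and let $p'$ be the conjugate exponent. Put
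$$y_k=\Phi_{n,k}^{\top}\bar f,\qquad q_k=T_ky_k.$$
Then $y_k-y_{k-1}=Hq_k$. Since rates are entries of $M_k$ up to sign, they are at most $s^3$ in absolute value. So
$$\|y_k\|_{p'}\le s^3,\qquad\|q_k\|_{p'}\le s^6,\qquad\|Hq_k\|_{p'}\le2s^3 .$$
With the averaged bilinear pairing,
$$\tfrac12\le|\langle\bar f,f-\Phi_{n,0}f\rangle|=\nu\,\Big|\Big\langle\sum_kq_k,f\Big\rangle\Big|.\tag{7}$$

We note two immediate consequences. For any schedule and any $p$, (7) gives $n\ge c/(\nu\mathcal A^2)$. If the rates are bounded by a constant, it gives $n\ge c/(\nu\mathcal A)$, which is the second row of the table.

Define a seminorm $[\cdot]$ as follows. In the case of bounded contrast, let $[q]=\|q\|_{p'}$. In the case $p=1$, let $[q]=|q(i_0)|$, where $i_0$ maximizes $|\sum_kq_k|$. By (7), $[\sum_kq_k]\ge1/2\nu$. It remains to prove that
$$\Big[\sum_kq_k\Big]\le Cs^5(n+s).\tag{8}$$

Call $[q_k]/s^5$ the *height* of step $k$. Heights are at most $s$.

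**Claim.** *Let $\rho_0\le\rho\le s$, with $\rho_0$ a large constant. If steps $j<l$ have height at least $\rho$ and $t=l-j\le s^{1/3}\rho^{2/3}$, then $[\sum_{j<k<l}q_k]\le Cs^5t$.*

In the case of bounded contrast, all rates of the two steps are at least $\rho s^2/\Gamma$.

In the case $p=1$, the maximum principle gives $\lambda\|q_j\|_\infty\le\|Hq_j\|_\infty$. So the second differences of $q_j$ are at most $4s^3$. Interpolating with $\|q_j\|_\infty\le s^6$ gives $\|\nabla q_j\|_\infty\le Cs^{9/2}$. Since $s^{9/2}t\le\rho s^{29/6}$, we have $|q_j|\ge\rho s^5/2$ within distance $5t$ of $i_0$. The rates of step $j$ there are therefore at least $\rho s^2/2$ in absolute value. The same holds for step $l$.

As $t\le s$, Lemma B.1 applies with $\tau=c\rho s^2$. For $p=1$, apply it to the unit impulse at $i_0$. For bounded contrast, split an arbitrary function among arcs of length between $t$ and $2t$. The images under $Q$ have bounded overlap, so the same bound holds for $\|Q\|_p$.

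Since $\sum_{j<k<l}q_k=Q^\top y_{l-1}$, in both cases
$$\Big[\sum_{j<k<l}q_k\Big]\le Cs^3t\Big(t+\frac{t^5}{s\rho^2}\Big)\le Cs^5t .$$
The last step uses $t^3\le s\rho^2$ and $t\le s$. This proves the claim.

### B.3 Covering the Time Axis

Let $8^{a_0}$ be the least power of eight that is at least $\rho_0$. Process the levels $a=b,b-1,\dots,a_0$ in turn, and put $t_a=2^b4^a=s^{1/3}(8^a)^{2/3}$.

At level $a$, cut each remaining interval of steps into as few pieces of at most $t_a$ steps as possible. In each piece, remove everything from the first to the last step of height at least $8^a$, if there is such a step. At the start of level $a$, all remaining heights are less than $8^{a+1}$.

The number $n_a$ of pieces satisfies $n_b\le1+n/t_b$ and $n_a\le2n_{a+1}+n/t_a$. Since $t_{a+1}=4t_a$ and $t_b=s$, induction gives $n_a\le2(n+s)/t_a$.

The interiors of the removed stretches are disjoint, so by the claim they contribute at most $Cs^5n$ to (8). Their endpoints contribute at most
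$$s^5\sum_a2\cdot8^{a+1}n_a\le32s^5(n+s)\sum_{a\le b}2^{a-b}.$$
The steps that are never removed contribute at most $8^{a_0}s^5n$. This proves (8) and Theorem 4.2. ∎

## Appendix C. Derivation of the Emulation Theorem (Theorem 5.1)

Let $\rho\asymp s^{\varepsilon'}$ be a power of two, where $\varepsilon'$ is a small absolute multiple of $\min(\varepsilon,1)$. Let $K$ be a large integer, chosen after $\varepsilon'$. Put
$$\sigma=s/\rho,\qquad h=s/\rho^2,\qquad t=s/\rho^7.$$
Let $w=O(s)$ be a power of two that exceeds the bandwidth of $B$ by at least $s$, and put $L=w/h\asymp\rho^2$.

We write $\approx$ for equality up to an operator of norm $C_Ks^{C}\rho^{-K}$, with $C$ absolute. For large $K$ this error is below $s^{-K_0}$.

Let $\mathcal D$ be the set of the $L$ odd multiples of $h$ in $(-w,w)$. We use the smoothers
$$\mathcal E=F_\sigma^K,\qquad \mathcal G=F_t\,\mathsf C_h\mathsf C_{2h}\cdots\mathsf C_{w/2}=F_t\cdot\frac1L\sum_{d\in\mathcal D}S^d.$$
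They satisfy $\|\nabla^k\mathcal E\|\le(2/\sigma)^k$ for $k\le2K$, and
$$H\mathcal G=\frac1{Lt^2}\sum_{d\in\mathcal D}\big(2S^d-S^{d+t}-S^{d-t}\big).\tag{9}$$
The schedule will be
$$\mathcal E\,(1-bH)\,\mathcal G\,(1-aH)\,\mathcal E\tag{10}$$
for suitable rates $a(i)$ and $b(i)$.

**Step 1: Compensating the outer smoothers.** Put $\mathcal E'=\sum_{k<K}(1-\mathcal E)^k$ and $B'=\mathcal E'B\mathcal E'$. Then $\mathcal E\mathcal E'=1-(1-\mathcal E)^K$.

The operator $1-\mathcal E$ is $H$ times a convolution of norm at most $K\sigma^2$. Also $\|H^KB\|+\|BH^K\|\le Cs^{-2K}$. Hence $\mathcal EB'\mathcal E\approx B$. For large $s$, the matrix $B'$ is an instruction of bandwidth at most $w$.

**Step 2: Expanding the target in shifts.** Write $B'-\mathcal G=\sum_dk_d(i)S^d$. Its rows annihilate affine functions. So it equals $R_1H$, where
$$R_1=\sum_{|d|<w}r_d(i)S^d,\qquad r_d=-\sum_{d'>d}(d'-d)k_{d'}.$$
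Each $r_d$ is smooth of size $Cs$. With $\mathcal G_0=(1-h^2H)^2\mathcal G$ we get
$$B'-\mathcal G_0=RH,\qquad R=R_1+2h^2\mathcal G-h^4H\mathcal G .$$

Replace each shift $S^d$ in $R$ by its Lagrange interpolant on the $K$ nearest points of $\mathcal D$. The weights are bounded. The error annihilates polynomials of degree less than $K$, so it is $\nabla^K$ times a convolution of norm at most $Ch^K$.

In the term $h^4H\mathcal G$, use the same $K$ points for the three shifts in each summand of (9). Their combined weights are then second differences of the Lagrange polynomials, and so are $O(t^2/h^2)$.

We obtain $\tilde R=\sum_{d\in\mathcal D}g_d(i)S^d$, where the $g_d$ are smooth and their sizes sum to at most $Cs^2$. Moreover $(R-\tilde R)H\mathcal E\approx0$.

**Step 3: The code.** Put $\xi=(2\pi+\pi/2L)/h$ and
$$\alpha(i)=\cos\Big(\frac{\pi i}{2t}\Big)\cdot\frac1L\sum_{j=1}^L\cos\big((2j-1)\xi i\big).$$
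This function is $N$-periodic, and $|\alpha|\le1$.

Call a function *fast* if it is a combination of exponentials whose frequencies have absolute value in $[1/h,\pi]$, with coefficients of bounded total modulus. Since $L\xi\ll1/t$, the function $\alpha$ is fast. For $d,d'\in\mathcal D$ and $e\in\{0,\pm t\}$, we claim that
$$\alpha(i+d)\,\alpha(i+d'+e)=\frac{\mathbf 1[d=d',\ e=0]}{4L}+\text{fast}.\tag{11}$$

Since $4t$ divides $h$, the two leading cosines multiply to $\frac12+\frac12\cos(\pi i/t)$ if $e=0$. They multiply to $\mp\frac12\sin(\pi i/t)$ if $e=\pm t$.

The product of the two remaining factors contains only even multiples of $\xi$ as frequencies. For $e=0$ and $d-d'=kh$, its constant term is
$$\frac1{2L^2}\sum_{j=1}^L\cos\frac{(2j-1)k\pi}{2L}.$$
This equals $1/2L$ for $k=0$ and vanishes for $0<|k|<2L$. So (11) holds.

Let $g$ be smooth of size $M$, and let $1/h\le|\xi'|\le\pi$. Sum by parts $K$ times in the kernel
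$$\sum_j\mathcal E(i-j)\,g(j)\,\mathcal E(j-i')\,e^{\mathrm i\xi'j}.$$
Each summation gains a factor $Ch/\sigma$, so
$$\|\mathcal E\,ge^{\mathrm i\xi'\cdot}\,\mathcal E\|\le CM\rho^{-K}.\tag{12}$$

**Step 4: The rates.** With $\gamma$ as in Section 5.2, set
$$a=h^2+\tilde a,\quad \tilde a=\frac{h^2\alpha}\gamma,\qquad b=h^2+\tilde b,\quad \tilde b(i)=\frac{2\gamma L^2t^2}{h^2}\sum_{d\in\mathcal D}g_d(i)\,\alpha(i+d).$$
Then $|\tilde b|\le C\rho^8t^2=Ch^2\rho^{-2}\le h^2/\gamma$. So both steps have positive rates and contrast at most $\Gamma$.

The middle of (10) expands as
$$\mathcal G_0-\tilde bH\mathcal G(1-h^2H)-(1-h^2H)\mathcal G\,\tilde aH+\tilde bH\mathcal G\,\tilde aH .$$
By (9) and (11), the last term is $\tilde RH$ plus terms containing a fast factor. The two middle terms also contain a fast factor. Convolutions commute with $\mathcal E$, so (12) applies to all these terms. Therefore (10) is
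$$\approx\mathcal E(\mathcal G_0+\tilde RH)\mathcal E\approx\mathcal EB'\mathcal E\approx B.$$

**Step 5: Partial products.** Realize the smoothers by Lemma 3.1. The length is $O(s)$. Their prefixes have norm at most $1$ and their suffixes at most $C\rho^{15}$.

Let $M$ be either non-global step. Its rates have $k$-th differences at most $Ch^2t^{-k}$ for $k\le2$. By the product rule,
$$\|MF_{t'}\|+\|F_{t'}M\|\le Ch^2/t^2=C\rho^{10}\qquad(t'\ge t).$$
In a prefix of (10), pair each $M$ with the complete smoother before it. In a suffix, pair it with the complete smoother after it. Both have norm at most $\rho^C$.

Any other segment either lies inside one smoother or has at most one unpaired $M$, whose norm is at most $Cs^2$. So it has norm at most $\rho^Cs^2$. The exponent $C$ is absolute, and the choice of $\varepsilon'$ completes the proof. ∎

## Appendix D. Derivations for the Program

Here $\langle\cdot,\cdot\rangle$ is the unnormalized sum. A linear map from images to coarse functions is *local of size $M$* if its row $J$ is supported within $Cs$ of the pixel $Js$ and its entries are at most $CM/s$. Such a map has norm at most $CM$ between the averaged $\ell^p$ spaces.

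### D.1 The Wave Step (Theorem 5.2)

We treat the sign $+$, since the other case is symmetric. Write $W=1-TH$ for $W_+$, and let $\zeta=-\varphi_+''$ on pixels. By (4),
$$T\zeta=rs^2(1+\varphi_+-\varphi_-),\qquad |H(T\zeta)|\le Cr\omega^2=C.\tag{13}$$

**Reading the image.** Choose $\eta$ smooth of size $1/s$, supported in $(s/8,3s/8)$, with $\sum\eta=1$ and $\sum i\,\eta(i)=0$. Choose $\vartheta$ smooth of size $1$, supported in $(-3s/8,7s/8)$ and equal to $1$ on $[-s/8,5s/8]$, whose translates by $s\mathbb Z$ sum to $1$. A subscript $J$ denotes translation by $Js$.

For any image $z$, put $\hat X_J=\langle\eta_J,z\rangle$ and $\tilde z=z-E\hat X$. Define
$$\hat V_J=\frac{\langle H\kappa_{J+1/2},\tilde z\rangle}{\langle H\kappa_{J+1/2},W\kappa_{J+1/2}\rangle},\qquad Y_J=-rs^2\frac{\langle\kappa_J,\tilde z\rangle}{\langle\kappa_J,T\kappa_J\rangle},\qquad Z_J=\frac{\langle\vartheta_J\zeta,\tilde z\rangle}s .$$
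The first denominator is $O(1/s)-\langle H\kappa_{J+1/2},TH\kappa_{J+1/2}\rangle$, whose absolute value is of order $r/s$. So $\hat X,Y,Z$ are local of size $1$, and $\hat V$ is local of size $1/r$. Their rows are smooth.

Suppose that $z=W[X,V]$. On the support of $\eta_J$, the image $[X,V]$ is affine and is not changed by $W$. Hence $\hat X=X$. By (3),
$$\tilde z=-s^{-2}\sum_J(HX)_J\,T\kappa_J+\sum_JV_J\,W\kappa_{J+1/2},$$
and these terms have disjoint supports. Therefore
$$\hat V=V,\qquad Y=rHX,\qquad Z=-\beta HX+gV,$$
where
$$\beta_J=s^{-3}\langle T\zeta,\kappa_J\rangle,\qquad g_J=s^{-1}\langle\zeta-H(T\zeta),\kappa_{J+1/2}\rangle .$$
By (13) and the evenness of $\kappa$, we have $g=O(1)$ and $\beta=r(1+\varphi_+-\varphi_-)+O(1)$. Define
$$\psi_+=r+r\varphi_+-\beta=r\varphi_-+O(1),$$
and define $\psi_-$ in the same way from $W_-$.

**The instruction.** Let $B_+z=[X^+,V^+]$, where
$$V^*=Z+(1-g)\hat V,\qquad D=V^*+\varphi_+Y,\qquad X^+=\hat X+\frac{\mu D-Y/4}r,$$
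$$V^+=V^*+(r\varphi_+-\psi_-)H\hat X-\psi_-H(X^+-\hat X)-\tfrac14HD .$$
Here $r\varphi_+-\psi_-=O(1)$, and $X^+-\hat X$ is local of size $1/r$. So $X^+$ and $V^+$ are local of size $1$, with smooth rows.

If $z$ is affine on a sufficiently long arc, then $\tilde z=0$ and $H\hat X=0$ in its interior, so $B_+z=z$ there. Thus $B_+$ is an instruction. For every $z$,
$$rv^+=V^++\psi_-HX^+=V^*+r\varphi_+H\hat X-\tfrac14HD.\tag{14}$$

**Proof of (a).** For $z=W[X,V]$ we have $V^*=V-\beta HX$. So
$$D=V^*+r\varphi_+HX=V+(\psi_+-r)HX=r(v-HX).$$
Now (14) gives $v^+=\mu(v-HX)$. Also $X^+=\mu X+\mu(v-HX)$.

**Proof of (b).** Let $z=We$. Applying $W^\top=1-HT$ to a smooth row multiplies its size by at most $Cr$. So, as functions of $e$, both $X^+$ and $v^+$ are local of size $r$.

Sum (14) over $J$. The translates of $\vartheta$ sum to $1$, so
$$r\sum_Jv_J^+=s^{-1}\langle\zeta,z\rangle+\langle\epsilon,\hat X\rangle+\langle1-g,\hat V\rangle,\qquad \epsilon_J=r(H\varphi_+)_J-s^{-1}\langle\zeta,E\delta_J\rangle .$$
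Both terms of $\epsilon_J$ equal $\zeta(Js)+O(\omega^2)$, by Taylor's formula and symmetry. Hence $\epsilon=O(1/r)$.

As functions of $e$, the map $\hat X$ is local of size $r$ and $\hat V$ is local of size $1$. Also $W^\top\zeta=O(1)$ by (13). So every column of the matrix of $e\mapsto v^+$ has sum $O(1/rs)$.

Place the sum of column $i$ in the cell containing $i$, and call the resulting map $v_1$. It is local of size $1/r$. The rest of each column has sum zero and is supported in boundedly many consecutive cells. It is therefore the difference $\nabla$ of a column of the same size and locality. This defines $v_2$ and proves (6). ∎

### D.2 Stability of the Program (Theorem 5.3)

The reset is $z\mapsto E\hat X$. The loading instruction reads $\hat X$ and $\langle\kappa_{J+1/2},\tilde z\rangle/\langle\kappa,\kappa\rangle$, and then performs the update of Section 5.3. Both are instructions, by the argument used for $B_+$.

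Let $U_n=\sum_{k=0}^nS^{n-2k}$ and $U_{-1}=0$. By induction, $n\ge1$ applications of (5) give
$$X^n=\mu^n\big[(U_n-U_{n-1})X+U_{n-1}v\big],\qquad v^n=\mu^n\big[-HU_{n-1}X+(U_{n-1}-U_{n-2})v\big].\tag{15}$$
We have $\mu=(1+S)(1+S^{-1})/4$, together with the identities
$$(S-S^{-1})U_{n-1}=S^n-S^{-n},\qquad(1+S)(U_n-U_{n-1})=S^{n+1}+S^{-n}.$$
It follows that
$$\|\mu\|\le1,\qquad\|U_{n-1}\|\le n,\qquad\|\mu\nabla U_{n-1}\|\le1,\qquad\|\mu(U_n-U_{n-1})\|\le1.\tag{16}$$

**Convergence.** For $v=HX/2$, formula (15) gives $X^n=\mu^n\mathsf C_nX$. So a sweep acts on $X$ by the symbol
$$\cos^{2m-2}(\xi/2)\,\frac{\sin m\xi}{m\sin\xi}.$$
Its modulus is at most $\hat F_{2m}(\xi)^{1/2}$. By (2) on the coarse ring, the sweeps bring $X$ within $N^{-4}$ of its mean in the $\ell^2$ operator norm. Passing to any other $\ell^p$ costs at most a factor $N$.

The mean of $\hat X(F_su)$ equals the mean of $u$, because the translates of the tent by $s\mathbb Z$ have constant sum. So the product is within $N^{-2}$ of $\Pi$. A sweep has $O(m+r\log m)=O(m)$ factors, which gives the stated count.

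**Amplification.** Apply a product of consecutive factors to $e$ with $\|e\|_p\le1$. If the first factor is $F_s$ or $B_\pm$, it has bounded norm and we may discard it. Three cases remain.

- *The product starts with a wall.* The wall has norm at most $Cs^3$. After the next factor, the state satisfies (6).
- *The product starts with a reset or during loading.* Until loading ends, $\|X\|_p\le C$ and $\|V\|_p\le Cs$. When it ends, $X$ is local of size $1$ and $v=V_0/r+\tilde\varphi HX$. Here $V_0$ is local of size $1$, and $\tilde\varphi$ is a convex combination of $\frac12$ and $\psi_+/r$. Since $H\tilde\varphi=O(1/r)$, the columns of $e\mapsto v$ have sums $O(1/rs)$. So (6) holds again.
- *The product is empty.* There is nothing to prove.

Starting from (6), formulas (15) and (16) give, for the rest of the current run,
$$\|X^n\|_p\le C(s+m/s)\le Cs^3,\qquad\|\nabla X^n\|_p+\|v^n\|_p\le Cs.\tag{17}$$
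In each later run $X^n=\mu^n\mathsf C_nX$, so neither $\|X\|_p$ nor $\|\nabla X\|_p$ increases. Also $\|v^n\|_p\le2\|\nabla X\|_p$ by (15) and (16). Thus (17) persists.

Consequently $\|V\|_p\le Cs^2$ at all times, including during loading, and $\|[X,V]\|_p\le Cs^3$. By (3), a wall changes such a state by at most $Cr(\|HX\|_p+\|V\|_p)\le Cs^3$. This covers all possible last factors. ∎

### D.3 Proof of Theorem 4.1(b)

We may assume that $\epsilon<1$ and, by decreasing $\mathcal A$, that $\mathcal A\le N^{3/5}$. If $\mathcal A\le N^{\epsilon/2}$, then $CN^2\log N$ steps at the rate $1/4$ suffice.

Otherwise let $s$ be the largest power of four below $\mathcal A^{1/3}N^{-\epsilon/10}$. Then $s\ge cN^{\epsilon/15}$ and $2s^5\le N$. In the program, realize $F_s$ by Lemma 3.1. Replace each instruction by the schedule of Theorem 5.1, with accuracy $N^{-8}$ and with $\varepsilon$ so small that $s^{2\varepsilon}\le N^{\epsilon/10}$.

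There are at most $N^3$ factors, and their consecutive products have norm at most $N$. Expanding in the errors, each consecutive product changes by at most
$$\sum_{k\ge1}N^{3k}N^{-8k}N^{k+1}\le2N^{-3}.$$
In particular $\|\Phi_{n,0}-\Pi\|\le1/N$.

A segment of the final schedule either lies within one factor, or consists of a suffix of one factor, a consecutive product, and a prefix of another. Its norm is therefore at most $Cs^{3+2\varepsilon}\le\mathcal A$. The length is at most
$$CN^2s^{-5}\log N\le N^{\epsilon}\,N^2\mathcal A^{-5/3}.$$
All rates are positive, and the contrast is at most $\Gamma$. ∎
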